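\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Max}{\mathrm{Max}}

\title[Extremal equilibria in mean-field oligopolies]{Extremal equilibria in a mean-field oligopoly model with strategic complementarities: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Dianetti, Federico, Ferrari and Floccari: their mean-field oligopoly model has a minimal and a maximal equilibrium, and both increase with the strength parameter if marginal revenue does. We keep their hypotheses (affine volatility, bounded investment, concavity, supermodularity) and spell out what they leave tacit: the cost is continuous, and means and payoffs are finite. The maximal equilibrium is found by maximizing expected output among the productions that are optimal against a forecast not exceeding their own mean. This needs no best-response map, fixed point theorem, local time or maximum principle, and optimal controls need not be unique.
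\end{abstract}

\maketitle

\noindent\textbf{Keywords}: Mean-field games; strategic complementarity; comparative statics; fictitious play.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 93E20, 60H10.

\smallskip
\noindent\textbf{JEL subject classification}: C61, C62, C73.

\section{Introduction}

We revisit the mean-field game (MFG) of Dianetti, Federico, Ferrari and Floccari \cite{DFFF}. In it a firm invests in production, and its marginal revenue grows with the mean production of its rivals. A strength parameter $\xi$ regulates the interaction. The main theoretical result of \cite{DFFF}, stated there as Theorems 2.13 and 2.16, is that minimal and maximal equilibria exist and, if marginal revenue also grows with $\xi$, are nondecreasing in $\xi$.

The original proof has five stages. Existence and uniqueness of a best response are referred to \cite{YZ}. The best-response map is shown to be monotone, using a lemma that \cite{D} proves with the Meyer--It\^o formula and local times. Tarski's theorem then gives the extremal equilibria. The iterated best responses are shown to converge to them, by a stability argument that rests on the stochastic maximum principle and is again referred to \cite{D}. Finally, the iterations for two values of $\xi$ are compared.

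Our proof consists of two elementary lemmas and one maximization. Since the volatility is affine, a production is an explicit affine function of its own drift. It follows that two firms can exchange their plans wherever their productions are in the wrong order (Lemma \ref{lem:swap}). It also follows that a single averaging of drifts gives both existence and stability of optimal productions (Lemma \ref{lem:limit}). We then maximize expected output over the productions that are optimal against some forecast not exceeding their own mean. The maximizer is the maximal equilibrium. It increases with $\xi$ because the set over which we maximize grows with $\xi$.

We obtain all four theorems of \cite{DFFF}, including those on rewards and on algorithms (Theorems 2.14 and 2.18 there). The hypotheses are those of \cite{DFFF}. The continuity and finiteness requirements that are implicit there are displayed in Assumption \ref{ass:finite} and discussed in Remark \ref{rem:finite}. We do not use uniqueness of the best response, which can fail under these hypotheses. Besides basic facts on integration and on stochastic differential equations, we quote only Gronwall's and Mazur's lemmas.

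\subsection{Related literature}
The ingredients have precedents. The exchange inequality goes back to Topkis \cite{To78}. The exchange of controls is due to Dianetti, Ferrari, Fischer and Nendel \cite[Lemmas 2.10 and 2.11]{DFFN1}, who argue pathwise for state-independent volatility and treat geometric dynamics as an extension. State-dependent volatility is covered in \cite[Lemma 3.1]{D}. Averaging is the classical way to obtain optimal controls in linear-convex problems \cite{YZ}, and it is used for stability, with affine drift and constant volatility, in \cite[Theorem 2.16]{DFFN1}. Taking the largest subsolution is the idea behind Perron's method and Tarski's theorem \cite{Ta}; see \cite{Z} for correspondences and \cite{MR} for comparative statics. Reaching it by maximizing an integral is the usual construction of an essential supremum. Monotone best-response iteration is due to Topkis \cite{To79}, and monotone fictitious play for MFGs appears in \cite{D}.

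The closest earlier argument allowing several best responses is \cite[Lemma 2.4 and Theorem 2.6]{DFFN2}. It first constructs extremal best responses in a Dedekind super complete lattice, and then applies Tarski's theorem or iterates. Existence of optimizers, their stability and the exchange property are hypotheses there, so applying it to our model would still require the content of our two lemmas. We prove these lemmas, also for concave drifts, and replace the two subsequent steps by one. Mou and Zhang \cite{MZ} construct extremal equilibria under different hypotheses, using comparison theorems for backward equations.

\subsection{Organization of the paper}
Section \ref{sec:model} contains the model and the statements, and Section \ref{sec:end} some closing comments. The proofs are in Appendix \ref{app}. Numbers of cited results, and our comments on them, refer to the arXiv versions.

\section{The mean-field game model and its properties}\label{sec:model}

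\subsection{Model formulation}
Fix $T,\rho,\bar a>0$ and an interval $E\subset\R$ of parameters. A filtered probability space satisfying the usual conditions carries a Brownian motion $W$ and an initial state $x_0\in L^2(\mathcal F_0)$. Let $A=[0,\bar a]$, and let $\cA$ be the set of progressively measurable $A$-valued processes. The coefficients $b:\R\times A\to\R$ and $\sigma:\R\to\R$ are continuous. As in \cite{DFFF}, the equation
\[
dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,
\]
is assumed to have a unique strong solution $X^\alpha$ for every $\alpha\in\cA$. We call $X^\alpha$ a \emph{production} and $(X^\alpha,\alpha)$ an \emph{admissible pair}.

Given a price function $P$ and a convex cost $c:A\to\R$, put
\[
R(x,y;\xi)=xP(x,y;\xi),\qquad \pi(dt)=e^{-\rho t}\big(dt+\delta_T(dt)\big).
\]
Against a forecast $m:[0,T]\to\R$ of the mean production, the firm's payoff is
\[
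J(X,\alpha;m,\xi)=\E\Big[\int_{[0,T]}R(X_t,m_t;\xi)\,\pi(dt)-\int_0^Te^{-\rho t}c(\alpha_t)\,dt\Big].
\]
Let $V(m,\xi)$ be its supremum over admissible pairs. A production is \emph{optimal for $(m,\xi)$} if it belongs to an admissible pair attaining this supremum. The structural conditions are those of \cite[Assumption 2.2]{DFFF}.

\begin{assumption}\label{ass:structure}
\leavevmode
\begin{itemize}
\item[(i)] $\sigma(x)=\sigma_0+\sigma_1x$ for constants $\sigma_0,\sigma_1$.
\item[(ii)] The drift $b$ is affine, or else $b$ is concave and $R$ is nondecreasing in $x$.
\item[(iii)] $P\in C^2(\R^3)$, and $\partial_{xx}R\le0\le\partial_x\partial_yR$ on $\R^2\times E$.
\end{itemize}
\end{assumption}

We write $\E X$ for the function $t\mapsto\E[X_t]$. Inequalities and limits are understood for all $t$ in the case of forecasts, almost surely for all $t$ in the case of state processes, and $\mathbb P\otimes dt$-a.e.\ in the case of drifts and controls.

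Let $X^\Min$ and $X^\Max$ solve the state equation with the drifts $\min_{a\in A}b(\cdot,a)$ and $\max_{a\in A}b(\cdot,a)$. They are the smallest and the largest production (see Subsection \ref{sub:aux}). Set $m^\Min=\E X^\Min$, $m^\Max=\E X^\Max$ and
\[
L=\{m:[0,T]\to\R\ \text{measurable}\;:\;m^\Min\le m\le m^\Max\}.
\]

\begin{assumption}\label{ass:finite}
The cost $c$ is continuous. For $X\in\{X^\Min,X^\Max\}$, $m\in\{m^\Min,m^\Max\}$ and $\xi\in E$,
\[
\sup_{t\le T}\E|X_t|<\infty\qquad\text{and}\qquad\E\int_{[0,T]}|R(X_t,m_t;\xi)|\,\pi(dt)<\infty .
\]
\end{assumption}

\begin{remark}\label{rem:finite}
Assumption \ref{ass:finite} is not displayed in \cite{DFFF}, but it only makes the problem posed there meaningful.

(a) A convex $c$ can be discontinuous only at the endpoints of $A$, and then equilibria may not exist. If $P=0$, $c(0)=1$ and $c(a)=a$ for $a>0$, no control is optimal.

(b) The proofs in \cite{DFFF} treat $m^\Min$, $m^\Max$ and the payoffs as real-valued, and we do the same. Some such condition is necessary. Take $\sigma=P=c=0$, $b(x,a)=-x^-\log(1+x^-)$, $T=2$, and $x_0\le-1$ in $L^2\setminus L^3$. Then $X_T\le-|x_0|^3$ has no finite mean, so there is no equilibrium.

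(c) The uniformity in $t$ is automatic once the means are finite. By concavity, $b(x,a)\le px+q$ for some constants $p,q$. After any time $s$, a production therefore stays below the solution with drift $px+q$ started from $X_s$. Taking $s=0$ bounds $\E[X_t^+]$ uniformly in $t$. Comparing means at time $T$ bounds $\E[X_s]$ from below uniformly in $s$.
\end{remark}

\begin{definition}
A production $X$ is an \emph{equilibrium production} for $\xi$ if it is optimal for $(\E X,\xi)$. Its mean $\E X$ is then a \emph{mean-field game equilibrium} (MFGE).
\end{definition}

This is \cite[Definition 2.3]{DFFF} whenever optimal productions are unique. Uniqueness is asserted in \cite[Lemma 2.11]{DFFF}, but it needs more than a convex cost: if $P=c=0$ and $b(x,a)=a$, every production is optimal.

\subsection{Existence of MFGE}
Assumptions \ref{ass:structure} and \ref{ass:finite} are in force from now on. For comparative statics in $\xi$, and only there, we also use \cite[Assumption 2.15]{DFFF}:
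\begin{equation}\label{eq:xi}
\partial_x\partial_\xi R\ge0\quad\text{on }\R^2\times E.
\end{equation}
For $m,m'\in L$ and $\xi,\xi'\in E$, write $(m,\xi)\preceq(m',\xi')$ if $m\le m'$ and either $\xi=\xi'$, or $\xi<\xi'$ and \eqref{eq:xi} holds.

\begin{lemma}\label{lem:swap}
Let $X$ be optimal for $(m,\xi)$ and $X'$ for $(m',\xi')$, where $(m,\xi)\preceq(m',\xi')$. Then $X\wedge X'$ is optimal for $(m,\xi)$, and $X\vee X'$ is optimal for $(m',\xi')$.
\end{lemma}

\begin{lemma}\label{lem:limit}
Let $m\in L$ and $\xi\in E$.
\begin{itemize}
\item[(i)] Some production is optimal for $(m,\xi)$.
\item[(ii)] Let $X^n$ be optimal for $(m^n,\xi)$, with $m^n\in L$. If $m^n\to m$ and $X^n\to X$, then $X$ is a production and is optimal for $(m,\xi)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:exist}
Under Assumptions \ref{ass:structure} and \ref{ass:finite}, for every $\xi\in E$ there are equilibrium productions $\underline X^\xi$ and $\overline X^\xi$ such that
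\[
\underline X^\xi\le X\le\overline X^\xi\quad\text{for every equilibrium production $X$ for $\xi$.}
\]
In particular, $\underline m^\xi=\E\underline X^\xi$ and $\overline m^\xi=\E\overline X^\xi$ are the minimal and the maximal MFGE.
\end{theorem}

Ordered productions with equal means coincide. Hence $\underline X^\xi$ and $\overline X^\xi$ are the only equilibrium productions associated with $\underline m^\xi$ and $\overline m^\xi$.

\subsection{Comparative statics at equilibrium}
The next statement comprises Theorems 2.14 and 2.16 of \cite{DFFF}.

\begin{theorem}\label{thm:statics}
Let Assumptions \ref{ass:structure} and \ref{ass:finite} hold, and let $\xi\le\xi'$ belong to $E$.
\begin{itemize}
\item[(i)] If $R(x,y;\xi)$ is nondecreasing in $y$, then $V(\underline m^\xi,\xi)\le V(\overline m^\xi,\xi)$.
\item[(ii)] If \eqref{eq:xi} holds, then
\[
\underline X^\xi\le\underline X^{\xi'},\qquad\overline X^\xi\le\overline X^{\xi'},\qquad
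\underline m^\xi\le\underline m^{\xi'},\qquad\overline m^\xi\le\overline m^{\xi'}.
\]
\item[(iii)] If \eqref{eq:xi} holds and $R$ is nondecreasing in $(y,\xi)$, then
\begin{gather*}
V(\underline m^\xi,\xi)\le V(\overline m^\xi,\xi)\le V(\overline m^{\xi'},\xi'),\\
V(\underline m^\xi,\xi)\le V(\underline m^{\xi'},\xi')\le V(\overline m^{\xi'},\xi').
\end{gather*}
\end{itemize}
\end{theorem}

\subsection{Algorithms}
The approximation result \cite[Theorem 2.18]{DFFF} plays no part in our proof of the theorems above, but it follows from the same two lemmas.

\begin{theorem}\label{thm:alg}
Let Assumptions \ref{ass:structure} and \ref{ass:finite} hold, and fix $\xi\in E$. For every $m\in L$, the productions optimal for $(m,\xi)$ have a smallest element $\underline\Gamma(m)$ and a largest element $\overline\Gamma(m)$. Let $\theta_n\in(0,1]$ satisfy $\sum_n\theta_n=\infty$. Then the sequence
\[
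m^1=m^\Min,\qquad m^{n+1}=(1-\theta_n)\,m^n+\theta_n\,\E\underline\Gamma(m^n),
\]
increases pointwise to $\underline m^\xi$. With $m^\Max$ and $\overline\Gamma$ in place of $m^\Min$ and $\underline\Gamma$, it decreases pointwise to $\overline m^\xi$.
\end{theorem}

The choice $\theta_n=1$ is the Banach iteration, and $\theta_n=1/(n+1)$ is fictitious play. When optimal productions are unique, $\underline\Gamma=\overline\Gamma$ and these are exactly the algorithms of \cite{DFFF}.

\section{Concluding discussion}\label{sec:end}

The proof gives a test that requires solving only one control problem. If a production $X$ is optimal for $(m,\xi)$, with $m\in L$, and $\E X\ge m$, then $X\le\overline X^\xi$. If instead $\E X\le m$, then $X\ge\underline X^\xi$.

The argument is short because it exploits two features of the model: the volatility is affine, and revenue is continuous in the mean. It does not replace the methods of \cite{D,DFFN1,DFFN2} for general volatilities or discontinuous interactions. Nor does it address the order structure of the equilibria lying between the two extremal ones.

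\appendix

\section{Proofs}\label{app}

\subsection{Auxiliary results}\label{sub:aux}

\subsubsection*{The state as a function of its drift}
Let $\beta$ be progressively measurable with integrable paths. We say that $X$ \emph{has drift} $\beta$ if $dX_t=\beta_t\,dt+\sigma(X_t)\,dW_t$ and $X_0=x_0$. Let $U$ have drift $0$, and put $Z_t=\exp(\sigma_1W_t-\sigma_1^2t/2)$. The equation is linear in $X$, and by the product rule its unique solution is
\begin{equation}\label{eq:voc}
X_t=U_t+Z_t\int_0^t\frac{\beta_s}{Z_s}\,ds .
\end{equation}
If $X$ and $X'$ have drifts $\beta$ and $\beta'$, then $u=(X-X')/Z$ has absolutely continuous paths. Since $\frac{d}{dt}u^+=\mathbf 1_{\{u>0\}}\frac{d}{dt}u$ a.e., we get
\begin{equation}\label{eq:plus}
(X_t-X'_t)^+=Z_t\int_0^t\mathbf 1_{\{X_s>X'_s\}}\frac{\beta_s-\beta'_s}{Z_s}\,ds .
\end{equation}

Being concave and continuous, $b$ is locally Lipschitz in $x$, uniformly in $a$. Hence, for every $\alpha\in\cA$,
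\begin{equation}\label{eq:comp}
\beta\le b(X,\alpha)\ \text{ and }\ \beta'\ge b(X',\alpha)\quad\Longrightarrow\quad X\le X'.
\end{equation}
Indeed, \eqref{eq:plus} gives $u_t^+\le K\int_0^tu_s^+\,ds$ with a finite $K=K(\omega)$, and Gronwall's lemma applies.

The equations for $X^\Min$ and $X^\Max$ also have locally Lipschitz coefficients. Until explosion, their solutions agree with $X^\alpha$, where $\alpha_t$ is the smallest minimizer, respectively maximizer, of $b(x,\cdot)$ at the current state $x$ (and $0$ after explosion). So they do not explode and are productions. By \eqref{eq:comp}, every production lies in the convex set $\cK$ of continuous adapted processes between $X^\Min$ and $X^\Max$, and has its mean in $L$.

\subsubsection*{Continuity of the payoff}
Fix $\xi$ and drop it from the notation. The function $R(x,y)=\int_0^x\partial_xR(z,y)\,dz$ is concave in $x$ and, for each $x$, monotone in $y$. On the rectangle $[X^\Min_t,X^\Max_t]\times[m^\Min_t,m^\Max_t]$ it is therefore at least its minimum over the four corners, and at most its tangent $xP(0,y)$ at $x=0$. By Assumption \ref{ass:finite}, the maximum of $|R|$ over this rectangle is $\mathbb P\otimes\pi$-integrable. With dominated convergence we obtain two facts.
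\begin{itemize}
\item[(J1)] For $m\in L$, the functional $J(\cdot,\cdot\,;m)$ is finite, concave and sequentially continuous on $\cK\times\cA$.
\item[(J2)] If $m^n\to m$ in $L$, then $J(\cdot,\cdot\,;m^n)\to J(\cdot,\cdot\,;m)$ uniformly on $\cK\times\cA$, because
\[
\E\int_{[0,T]}\ \max_{X^\Min_t\le x\le X^\Max_t}|R(x,m^n_t)-R(x,m_t)|\ \pi(dt)\longrightarrow0 .
\]
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:swap}]
Let $(X,\alpha)$ and $(X',\alpha')$ be optimal pairs, and exchange their values on the set $S=\{X>X'\}$. The new states are
\[
X\wedge X'=X-(X-X')^+\quad\text{and}\quad X\vee X'=X'+(X-X')^+ .
\]
By \eqref{eq:voc} and \eqref{eq:plus}, the drifts are exchanged on $S$ too, so both new pairs are admissible. The sum of the two costs is unchanged. The sum of the two payoffs therefore changes by
\[
\E\int_{[0,T]}\mathbf 1_S\int_{X'_t}^{X_t}\big(\partial_xR(z,m'_t;\xi')-\partial_xR(z,m_t;\xi)\big)\,dz\ \pi(dt)\ \ge\ 0 .
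\]
Neither payoff can have increased, so neither has decreased.
\end{proof}

We use Mazur's lemma in the following form: if $(v^n)$ is bounded in an $L^2$ space, then some $\tilde v^n\in\operatorname{conv}\{v^k:k\ge n\}$ converge almost everywhere. (Apply \cite[Corollary 3.8]{B} to the tails of a weakly convergent subsequence, and pass to a further subsequence.)

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Take admissible pairs with $J(X^n,\alpha^n;m)\to V(m)$. In (ii) we take the given productions with their optimal controls, as (J2) allows. The drifts $\beta^n=b(X^n,\alpha^n)$ are dominated by the continuous adapted process
\[
B_t=1+\max\{|b(x,a)|:X^\Min_t\le x\le X^\Max_t,\ a\in A\}.
\]
Mazur's lemma, applied to $(\alpha^n,\beta^n/B)$, gives convex combinations of the tails of $(\alpha^n,\beta^n)$ converging to some $(\alpha,\beta)$, with $\alpha\in\cA$. By \eqref{eq:voc} and dominated convergence on each path, the same combinations of the $X^n$ converge to the process $Y\in\cK$ with drift $\beta$. In (ii), $Y=X$. The concavity of $b$ and (J1) give
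\[
\beta\le b(Y,\alpha)\qquad\text{and}\qquad J(Y,\alpha;m)\ge V(m).
\]
If $b$ is affine, the first relation is an equality, so $Y=X^\alpha$ and both claims follow. Otherwise $R$ is nondecreasing in $x$, and $X^\alpha\ge Y$ by \eqref{eq:comp}. So $X^\alpha$ is optimal, which proves (i).

To prove (ii) in this second case, we realize the drift $\beta$ at no greater cost. Let $A_0$ be the compact set of minimizers of $c$, and let $b_0(x)=\min_{a\in A_0}b(x,a)$. On the set $\{\beta^n<b_0(X^n)\}$, replacing $\alpha^n$ by a fixed point of $A_0$ strictly lowers the cost. By \eqref{eq:comp} it does not lower the production, nor therefore the revenue. As $\alpha^n$ is optimal for $m^n$, this set is null. Since $b_0(X^n)\to b_0(X)$, we obtain
\[
b_0(X)\le\beta\le b(X,\alpha).
\]
The interval $\{a\in A:c(a)\le c(\alpha_t)\}$ contains $A_0$ and $\alpha_t$. By the intermediate value theorem it contains a solution $a$ of $b(X_t,a)=\beta_t$. Let $\gamma_t$ be the smallest one (and $0$ on the exceptional null set). The smallest solution is a lower semicontinuous function of $(X_t,\alpha_t,\beta_t)$, so $\gamma\in\cA$. Then $X=X^\gamma$ and $J(X,\gamma;m)\ge J(X,\alpha;m)\ge V(m)$.
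\end{proof}

\subsection{Proof of Theorems \ref{thm:exist} and \ref{thm:statics}}\label{sub:main}
Let $\cS_\xi$ be the set of productions $X$ that are optimal for some $(m,\eta)\preceq(\E X,\xi)$. It contains every equilibrium production for $\xi$. It is nonempty, since it contains any production optimal for $(m^\Min,\xi)$. Moreover:
\begin{itemize}
\item[$(*)$] For $X,X'\in\cS_\xi$, some $Y\ge X\vee X'$ is optimal for $(\E[X\vee X'],\xi)$. In particular, $Y\in\cS_\xi$.
\end{itemize}
To see this, take any $Y'$ optimal for $(\E[X\vee X'],\xi)$ and put $Y=X\vee X'\vee Y'$. This is optimal too, by Lemma \ref{lem:swap} applied twice.

Let $Q(X)=\E\int_0^TX_t\,dt$, which is bounded on $\cK$. Choose $X^n\in\cS_\xi$ with $Q(X^n)\to\sup_{\cS_\xi}Q$. Put $Y^1=X^1$, and obtain $Y^{n+1}$ by applying $(*)$ to $Y^n$ and $X^{n+1}$. The $Y^n$ increase to a limit $\overline X^\xi\le X^\Max$. The forecast for which $Y^{n+1}$ is optimal lies between $\E Y^n$ and $\E Y^{n+1}$, so it tends to $\E\overline X^\xi$. By Lemma \ref{lem:limit}(ii), $\overline X^\xi$ is an equilibrium production. It dominates every $X^n$, so it maximizes $Q$ on $\cS_\xi$. For any $X\in\cS_\xi$, $(*)$ now gives $Q(X\vee\overline X^\xi)\le Q(\overline X^\xi)$. By continuity of the paths, $X\le\overline X^\xi$.

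Thus $\overline X^\xi$ is the largest element of $\cS_\xi$, and hence the largest equilibrium production. If \eqref{eq:xi} holds and $\xi\le\xi'$, then $\cS_\xi\subset\cS_{\xi'}$ by definition, so $\overline X^\xi\le\overline X^{\xi'}$.

The statements of both lemmas are unchanged when the orders are reversed. The same argument with $\succeq$, $\wedge$, $m^\Max$ and $\inf Q$ therefore gives $\underline X^\xi$ and, under \eqref{eq:xi}, the inequality $\underline X^\xi\le\underline X^{\xi'}$. Taking means completes the proof of Theorems \ref{thm:exist} and \ref{thm:statics}(ii).

Finally, if $R$ is nondecreasing in $y$, or in $(y,\xi)$, then the payoff of each admissible pair is nondecreasing in $m$, or in $(m,\xi)$. So is the supremum $V$. This gives parts (i) and (iii) of Theorem \ref{thm:statics}. \qed

\subsection{Proof of Theorem \ref{thm:alg}}
By symmetry we treat only the minimal case. By Lemmas \ref{lem:swap} and \ref{lem:limit}, the productions optimal for $(m,\xi)$ form a nonempty set closed under $\wedge$ and under limits. The successive minima of a $Q$-minimizing sequence thus decrease to a minimizer $\underline\Gamma(m)$ of $Q$ on this set. As in Subsection \ref{sub:main}, it is the smallest element.

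If $m\le m'$ and $X'$ is optimal for $(m',\xi)$, Lemma \ref{lem:swap} gives $\underline\Gamma(m)\le\underline\Gamma(m)\wedge X'\le X'$. Hence $\underline\Gamma$ and $\Lambda=\E\underline\Gamma$ are nondecreasing, and $\Lambda(\underline m^\xi)\le\underline m^\xi$. Starting from $m^1\le\Lambda(m^1)$ and $m^1\le\underline m^\xi$, induction gives
\[
m^n\le m^{n+1}\le\Lambda(m^n)\le\underline m^\xi\qquad\text{for all }n.
\]
So $m^n$ increases to some $m\le\underline m^\xi$, and $\underline\Gamma(m^n)$ increases to some $X$. By Lemma \ref{lem:limit}(ii), $X$ is optimal for $(m,\xi)$. For each $t$,
\[
\sum_n\theta_n\big(\Lambda(m^n)_t-m^n_t\big)=m_t-m^1_t<\infty,
\]
and the terms in brackets tend to $\E[X_t]-m_t$. Since $\sum_n\theta_n=\infty$, this limit is zero. Thus $m$ is an MFGE with $m\le\underline m^\xi$, and so $m=\underline m^\xi$. \qed

\end{document}
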